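# The $\mathcal F^M$, $\mathcal F^T$ and $\mathcal F^\Sigma$ Quantifier Fuzzification Mechanisms: how closely can a finite DFS follow Zadeh's model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic quantification model $\mathcal F^A$ is a *Determiner Fuzzification Scheme* (DFS) that converges to Zadeh's model as the size $m$ of the base set grows. For ordinary trapezoidal quantifiers, however, its error can be of order $m^{-1/2}$. We ask whether the DFS axioms are responsible for this, and show that on finite base sets they are not.

We define two DFSs, $\mathcal F^M$ and $\mathcal F^T$, with the same connectives as $\mathcal F^A$. For every unary proportional quantifier with a Lipschitz support function, $\mathcal F^T$ is within $O(1/m)$ of Zadeh's model, which is the best possible order for this class. For binary proportional quantifiers with a Lipschitz support function that is monotone, or trapezoidal with a nondegenerate core, both models are within $O(1/\beta)$, where $\beta$ is the $\Sigma$-count of the restriction. The model $\mathcal F^T$ needs no such shape condition if a fixed fraction of $\beta$ comes from elements of full membership.

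Conversely, a DFS that converges to Zadeh's binary model must induce the product connectives, and this excludes exact agreement even for monotone unary quantifiers. If binary convergence is given up, exact agreement becomes possible: a third DFS, $\mathcal F^\Sigma$, coincides with Zadeh's model on all monotone unary quantifiers whose support function is linear between consecutive multiples of $1/m$.

## I. Introduction

Many models are available for evaluating fuzzy quantified sentences, from Zadeh's $\Sigma$-count [1] to the mechanisms based on three-valued cuts [2] and on random sets [3]. Surveys and comparisons can be found in [2], [4], [5]. These models are applied in database querying, information retrieval and linguistic summarization, where base sets are finite but often large.

Zadeh's model is the simplest: it adds up membership degrees and applies a fuzzy number to the resulting proportion. Glöckner's approach [2] is axiomatic. A *Quantifier Fuzzification Mechanism* (QFM) extends every quantifier from crisp to fuzzy arguments, and it is a DFS if it satisfies six axioms of logical and linguistic adequacy.

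The model $\mathcal F^A$ [3], [6] links the two approaches. Díaz-Hermida, Matabuena and Vidal [7], following an earlier limit analysis in [6], proved that this DFS converges to Zadeh's model when intersections are computed with the product. They also found the convergence too slow for most applications: for a simple ramp quantifier, the two models still differ by $0.089$ on $500$ elements.

This paper is concerned with the question that their example suggests. *Is this discrepancy a price of the DFS axioms, or can another DFS follow Zadeh's model more closely?* To our knowledge the question has not been considered before, and no DFS has been shown to converge faster than $\mathcal F^A$. We obtain three results, all for finite base sets.

1. The order $m^{-1/2}$ can be replaced by the optimal order $1/m$, with the connectives unchanged (Theorem 12). This holds for all unary quantifiers with Lipschitz support functions. It also holds for binary and comparative ones, with $m$ replaced by the $\Sigma$-count of the restriction, if the support function is in addition locally monotone or the restriction has a large crisp part.
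2. Convergence for binary quantifiers is possible only if both the DFS and Zadeh's formula use the product. An error of order $1/m$ then remains for one fixed monotone unary quantifier (Theorem 16).
3. Without binary convergence, a DFS can reproduce Zadeh's model exactly on monotone unary quantifiers with linearly interpolated support functions (Theorem 17).

For the first result we replace the expectation that defines $\mathcal F^A$ by a penalized median. The motivation is that the median of a sum of independent Bernoulli variables is within one of its mean [8]. For quantifiers with a sharp peak an ordinary median is not enough. There we borrow from Aarnes' theory of quasi-states [9] the idea of evaluating a function on a connected set whose complementary components all have measure at most $1/2$. This is the *median quasi-state*; see [10], and [11] for finite polyhedra. Self-duality is obtained by averaging a functional with its dual, as in Glöckner's $\mathcal F_{owa}$ [2].

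The paper is organized as follows. Section II recalls the framework, and Section III defines $\mathcal F^M$ and $\mathcal F^T$. Sections IV and V state and verify the axioms. Section VI proves the convergence results, and Section VII examines how far they can be improved. Section VIII discusses implementation. The appendices contain two auxiliary proofs and the construction of $\mathcal F^\Sigma$.

## II. The fuzzy quantification framework

Throughout, base sets $E$ are finite and nonempty, $m=|E|$, $\mathbf I=[0,1]$ and $t^+=\max(t,0)$. The kernel $\ker X$ of a fuzzy set consists of its elements of membership $1$.

**Definition 1** [2]. An $n$-ary *semi-fuzzy quantifier* is a map $Q:\mathcal P(E)^n\to\mathbf I$. A *fuzzy quantifier* is a map $\widetilde{\mathcal P}(E)^n\to\mathbf I$, where $\widetilde{\mathcal P}(E)$ is the fuzzy powerset. A QFM $\mathcal F$ turns each semi-fuzzy quantifier $Q$ into a fuzzy quantifier $\mathcal F(Q)$ with the same arity and base set.

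We abbreviate tuples of fuzzy sets by $X=(X_1,\dots,X_n)$ and tuples of crisp sets by $Y=(Y_1,\dots,Y_n)$.

**Definition 2** [3]. Given $X$, let $Y$ be random, with the events $e\in Y_i$ independent and of probabilities $\mu_{X_i}(e)$. Then $\mathcal F^A(Q)(X)=\mathbb E\,Q(Y)$.

The symbols $\Pr$ and $\mathbb E$ will always refer to this distribution. We write $Y(e)\in\{0,1\}^n$ for the membership pattern of $e$ in $Y$.

**Definition 3.** Let $a,b:\{0,1\}^n\to\mathbf I$ satisfy $a\le b$, and put
$$A(Y)=\sum_{e\in E}a(Y(e)),\qquad B(Y)=\sum_{e\in E}b(Y(e)).$$
A quantifier $Q$ is *proportional*, with *support function* $q:\mathbf I\to\mathbf I$, if $Q=q(A/B)$ whenever $B>0$. For arguments $X$ with $\mathbb EB>0$, put
$$\beta=\mathbb EB,\qquad r=\mathbb EA/\beta .$$
The value of *Zadeh's model* is $q(r)$.

The main examples are
$$Q^1_q(Y)=q\Big(\frac{|Y|}m\Big),\qquad Q^2_q(Y_1,Y_2)=q\Big(\frac{|Y_1\cap Y_2|}{|Y_1|}\Big),$$
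with $Q_q^2(\varnothing,Y_2)=1$. For them, $r$ equals respectively
$$\frac1m\sum_e\mu_X(e)\qquad\text{and}\qquad\frac{\sum_e\mu_{X_1}(e)\,\mu_{X_2}(e)}{\sum_e\mu_{X_1}(e)}.\tag{1}$$
These are Zadeh's formulas with the product as intersection. Comparative quantifiers such as *'about twice as many $Y_1$ are $Y_2$ as are $Y_3$'* are obtained with $2A=|Y_1\cap Y_2|$ and $2B=|Y_1\cap Y_2|+|Y_1\cap Y_3|$.

## III. The QFMs $\mathcal F^M$ and $\mathcal F^T$

Let $V_X$ be the set of tuples $Y$ of positive probability. We join two of them by an edge if they differ in the membership of one element in one argument. The graph $V_X$ is a cube, with one dimension for each membership degree strictly between $0$ and $1$. A nonempty subset is *connected* if it induces a connected subgraph.

**Definition 4.** Each model has a family of *eligible* sets $C\subseteq V_X$ and a penalty
$$\psi(C)=(2\rho(C)-1)^+ .$$

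- In the *median model* $\mathcal F^M$, all nonempty sets are eligible, and $\rho(C)=\Pr(V_X\setminus C)$.
- In the *topological model* $\mathcal F^T$, the connected sets are eligible. Here $\rho(C)$ is the largest probability of a connected component of $V_X\setminus C$, and $\rho(V_X)=0$.

In both cases we put
$$N(Q)=\max_{C\text{ eligible}}\Big(\min_{Y\in C}Q(Y)-\psi(C)\Big),\qquad \mathcal F(Q)(X)=\frac{1+N(Q)-N(1-Q)}2.\tag{2}$$

In the voting interpretation of [7], $N(Q)$ is the highest degree on which a coalition can agree, discounted when the coalition faces an opposing majority. In $\mathcal F^T$, both the coalition and its opposition must be connected.

The penalty does not increase when $C$ is enlarged. Since $\psi(V_X)=0$, both quantities in (2) lie between the minimum and the maximum of $Q$ on $V_X$. Moreover, $\mathcal F(Q)$ is nondecreasing in $Q$, and $\mathcal F(1-Q)=1-\mathcal F(Q)$.

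In both models, if $D$ is connected and $C$ is eligible, then
$$\psi(D)\le(1-2\Pr(D))^+,\tag{3}$$
$$C\cap D=\varnothing\ \Longrightarrow\ \psi(C)\ge2\Pr(D)-1.\tag{4}$$

**Example 5.** Let $X=\{0.5/e_1,0.5/e_2,0.5/e_3\}$, and let $Q$ be *'some but not all'*. The six sets that satisfy $Q$ form a cycle of probability $3/4$, so $N(Q)=1$ in both models.

For $\mathcal F^M$, the best set for $1-Q$ is $\{\varnothing,E\}$, with penalty $1/2$. Thus $\mathcal F^M(Q)(X)=3/4$. For $\mathcal F^T$ this set is not eligible, and each of its two points has penalty $3/4$. Thus $\mathcal F^T(Q)(X)=7/8$.

## IV. The DFS axiomatic framework

A QFM induces connectives $\widetilde\neg,\widetilde\wedge,\widetilde\vee$ by fuzzifying the Boolean connectives, viewed as unary quantifiers on $\{1\}$ or $\{1,2\}$. They act pointwise on fuzzy sets.

Let $\pi_e(Y)$ be the truth value of $e\in Y$. For $f:E'\to E$, let $\widehat f(Y)$ be the image of $Y$. The induced extension $\widehat{\mathcal F}(f)(X)$ gives $e$ the membership $\mathcal F(\pi_e\circ\widehat f)(X)$. Finally, put
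$$Q\square(Y)=\widetilde\neg\, Q(Y_1,\dots,Y_{n-1},\neg Y_n),\qquad Q{\cup}(Y_1,\dots,Y_{n+1})=Q(Y_1,\dots,Y_n\cup Y_{n+1}),$$
and analogously for fuzzy quantifiers.

**Definition 6** [2]. A QFM is a DFS if it satisfies the following conditions.

| Name | Condition | Reference |
|---|---|---|
| Correct generalization | $\mathcal F(Q)=Q$ on crisp arguments, for $n\le1$ | Z-1 |
| Projection quantifiers | $\mathcal F(\pi_e)(X)=\mu_X(e)$ | Z-2 |
| Dualisation | $\mathcal F(Q\square)=\mathcal F(Q)\widetilde\square$, for $n>0$ | Z-3 |
| Internal joins | $\mathcal F(Q\cup)=\mathcal F(Q)\widetilde\cup$, for $n>0$ | Z-4 |
| Preservation of monotonicity | If $Q$ is nonincreasing in its last argument, so is $\mathcal F(Q)$ | Z-5 |
| Functional application | $\mathcal F(Q\circ\times_i\widehat f_i)=\mathcal F(Q)\circ\times_i\widehat{\mathcal F}(f_i)$, for $f_i:E'\to E$ | Z-6 |

As for $\mathcal F^A$, the axioms are understood to range over finite base sets. In Section VII we will use the following properties of every DFS ([2, Chapter 4]; see also [7, Section V and Appendix]).

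- **(D1)** $\widetilde\neg$ is a strong negation, $\widetilde\wedge$ is a t-norm, and $\widetilde\vee$ is its dual.
- **(D2)** $\mathcal F$ commutes with permutations, unions and intersections of arguments, and with the insertion of crisp arguments.
- **(D3)** If $Q\le Q'$, then $\mathcal F(Q)\le\mathcal F(Q')$.
- **(D4)** $\mathcal F(\exists)(X)$ is the $\widetilde\vee$-disjunction of the degrees $\mu_X(e)$.

By (D2), replacing each argument $Y_i$ of $Q$ by $(Y_i\cup\ker X_i)\cap\operatorname{supp}X_i$ does not change $\mathcal F(Q)(X)$. Together with (D3), this gives:

- **(D5)** If $Q\le Q'$ on $V_X$, then $\mathcal F(Q)(X)\le\mathcal F(Q')(X)$.

Also, $\pi_e(\widehat f(Y))=\exists(Y\cap f^{-1}(e))$. By (D2) and (D4), the induced extension therefore takes the $\widetilde\vee$-disjunction over each fibre of $f$.

## V. Analysis of the behavior of $\mathcal F^M$ and $\mathcal F^T$

### A. Fulfillment of the DFS axioms

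**Lemma 7.** Let $Q$ be two-valued and let $U=\{Y\in V_X:Q(Y)=1\}$. Then $\mathcal F^M(Q)(X)=\Pr(U)$. The same holds for $\mathcal F^T$ if each of $U$ and $V_X\setminus U$ is connected or empty, and in particular if $Q$ is monotone in each argument.

**Proof.** Put $p=\Pr(U)$. In (2), sets not contained in $U$ score at most $0$. If $U\ne\varnothing$, the best subset of $U$ is $U$ itself, with penalty $(1-2p)^+$. Thus $N(Q)=\min(1,2p)$, and likewise $N(1-Q)=\min(1,2-2p)$. Substitution in (2) gives $p$. The last assertion follows because a nonempty up-set of a cube is connected, whatever the orientation of the coordinates. ∎

Both models therefore induce $1-x$, the product, the probabilistic sum, and the same extension principle as $\mathcal F^A$.

Definition 4 makes sense on any finite connected graph with a probability distribution. We call a map $p:V'\to V$ between such graphs a *contraction* if:

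- it carries the distribution of $V'$ to that of $V$;
- its fibres are nonempty and connected;
- two distinct vertices of $V$ are adjacent exactly when some edge joins their fibres.

**Lemma 8.** If $p$ is a contraction, then $N(Q\circ p)=N(Q)$ in both models.

**Proof.** Images and inverse images of connected sets are connected. Hence $p$ and $p^{-1}$ preserve eligibility, and the components of $V'\setminus p^{-1}(C)$ are the inverse images of those of $V\setminus C$. It follows that $\psi(p^{-1}(C))=\psi(C)$, which gives $N(Q\circ p)\ge N(Q)$.

Conversely, let $C'\subseteq V'$ be eligible and put $C=p(C')$. Then $\min_CQ=\min_{C'}Q\circ p$. Since $C'\subseteq p^{-1}(C)$, we also have $\psi(C)=\psi(p^{-1}(C))\le\psi(C')$. ∎

**Theorem 9.** $\mathcal F^M$ and $\mathcal F^T$ are DFSs on finite base sets.

**Proof.** Z-1 holds because $V_X$ is a single point for crisp $X$. Z-2 follows from Lemma 7. Complementing an argument is an isomorphism of graphs that preserves probabilities, so Z-3 follows from $\mathcal F(1-Q)=1-\mathcal F(Q)$.

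Next, consider the disjunction of a possibly empty block of independent bits, as a map between the configurations of positive probability. If it is constant, its only fibre is a cube. Otherwise its fibres are the zero vector and the set of nonzero vectors, which are connected and joined by an edge. In both cases it is a contraction, and the output bit has as its probability the probabilistic sum of the inputs.

Cartesian products of contractions are contractions. The maps
$$(Y_1,\dots,Y_{n+1})\mapsto(Y_1,\dots,Y_n\cup Y_{n+1}),\qquad Y\mapsto(\widehat f_1(Y_1),\dots,\widehat f_n(Y_n))$$
are products of disjunctions over disjoint blocks. Lemma 8 therefore gives Z-4 and Z-6. Forgetting an argument is also a contraction.

Finally, let $Q$ be nonincreasing in its last argument and let $X_n\subseteq X_n'$. Choose $Z$ with $X_n\,\widetilde\cup\,Z=X_n'$. Let $Q'$ be $Q$ with an additional argument that it ignores. Then $Q{\cup}\le Q'$, so
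$$\mathcal F(Q)(X_1,\dots,X_n')=\mathcal F(Q\cup)(X,Z)\le\mathcal F(Q')(X,Z)=\mathcal F(Q)(X).$$
This is Z-5. ∎

### B. Properties not derived from the DFS axioms

Both models are $1$-Lipschitz in $Q$ for the supremum norm.

The model $\mathcal F^M$ is also continuous in its arguments. Indeed, (2) is unchanged if $C$ ranges over all nonempty subsets of $\mathcal P(E)^n$ with penalty $(1-2\Pr(C))^+$, and this penalty is continuous in $X$.

The model $\mathcal F^T$ is continuous while $V_X$ stays fixed, but it can jump when a degree reaches $0$ or $1$. To see this, add to Example 5 an element $e_4$ of membership $\delta$, and require in addition that $e_4\notin Y$. The value is $7/8$ for $\delta=0$, whereas Lemma 7 gives $3(1-\delta)/4$ for $\delta>0$.

Unlike $\mathcal F^A$, neither model preserves quantified Ruspini partitions. In Example 5, the $\mathcal F^T$-values of *'none'*, *'some but not all'* and *'all'* add up to $9/8$. When $\mu_X(e)=1/4$, the $\mathcal F^M$-values of $\pi_e/2$, $\pi_e/2$ and $1-\pi_e$ add up to $3/4$.

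## VI. Limit case approximation of $\mathcal F^M$ and $\mathcal F^T$

We first outline the argument. The variable $S=A-rB$ is a centred sum of independent bounded terms, and $A/B-r=S/B$. Its fluctuations can be of order $\sqrt\beta$, and $\mathcal F^A$ averages over them. Its median, however, is bounded by a constant. There is therefore a connected set, with little or no penalty, on which $Q\ge q(r)-O(1/\beta)$.

In the other direction, a set on which $Q$ exceeds $q(r)$ by an amount of order $t/\beta$ must stay at distance $t$ from $S=0$. It then faces a connected majority with a margin of order $t/\sqrt\beta$, so the penalty outweighs the gain.

We need two lemmas, which are proved in Appendix A. Distances in $\mathbb R^k$ refer to the maximum norm.

**Lemma 10.** Let $H(Y)=\sum_eh(Y(e))$, where any two values of $h:\{0,1\}^n\to\mathbb R^k$ are at distance at most $1$. Let $K\subseteq\mathbb R^k$ be convex. If $\{Y\in V_X:H(Y)\in K\}$ is nonempty, it is contained in a connected subset of $V_X$ on which $\operatorname{dist}(H,K)\le2k+1$.

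**Lemma 11.** Let $S$ be a finite sum of independent centred variables of absolute value at most $1$, with $\operatorname{Var}S\le\beta$ and $\beta>0$. For $t\ge3$,
$$2\Pr(S\le t)-1\ge\min\Big\{\frac{2(t-3)}{5\sqrt\beta},\frac35\Big\}.$$

Let $\kappa=\min_{V_X}B$. For $Q_q^1$ we have $\beta=\kappa=m$. For $Q_q^2$ we have $\beta=\sum_e\mu_{X_1}(e)$ and $\kappa=|\ker X_1|$.

**Theorem 12.** Let $Q$ be a proportional quantifier whose support function $q$ is $L$-Lipschitz, with $L\ge1$, and let $\beta>0$. Assume one of the following.

(a) $\mathcal F$ is $\mathcal F^M$ or $\mathcal F^T$, $q$ is monotone on $[r-1/L,r+1/L]\cap\mathbf I$, and $\lambda=\beta/4$.

(b) $\mathcal F=\mathcal F^T$ and $\lambda=\kappa>0$.

Then
$$\big|\mathcal F(Q)(X)-q(r)\big|\le\frac{18L}{\lambda}+8\exp\Big(-\frac{\lambda^2}{15L^2\beta}\Big).\tag{5}$$

Before the proof, we spell out what this gives for the usual linguistic quantifiers.

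**Corollary 13.** Let $q$ be Lipschitz. The following bounds on the distance to Zadeh's model hold uniformly in $X$.

1. For $Q_q^1$, the error of $\mathcal F^T$ is at most $18L/m+8e^{-m/(15L^2)}$.
2. If $q$ is monotone, or is a trapezoid whose core has positive length, then both models have error $O_q(1/\beta)$ for every proportional quantifier with support function $q$.
3. For $Q_q^2$ and fixed $\delta>0$, the error of $\mathcal F^T$ is $O_{q,\delta}(1/\beta)$ whenever $|\ker X_1|\ge\delta\beta$.

For trapezoids in item 2, it suffices to enlarge $L$ until $2/L$ is at most the length of the core.

**Proof of Theorem 12.** The quantifier $1-Q$ satisfies the same hypotheses as $Q$. By (2), it is enough to bound $|N(Q)-q(r)|$ by the right side of (5).

Let $\tau=\exp(-\lambda^2/(15L^2\beta))$. We may assume that $8\tau<1$. Since $15\ln8>25$,
$$\lambda\ge5L\sqrt\beta.\tag{6}$$
In case (a), this implies $\beta\ge400$ and $\lambda/L\ge100$. In that case we assume that $q$ is nondecreasing on the stated interval. The nonincreasing case follows by changing the sign of $S$ in what follows.

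*Step 1: concentration.* We have $S=A-rB=\sum_eg(Y(e))$, where $g=a-rb$ takes values in $[-r,1-r]$ and satisfies $g^2\le b$. Therefore:

- $\mathbb ES=0$ and $\operatorname{Var}S\le\beta$;
- the centred summands have absolute value at most $1$;
- $S$ changes by at most $1$ along an edge.

Lemma 11 applies to $S$ and to $-S$. In particular, $\Pr(S>3)$ and $\Pr(S<-3)$ are at most $1/2$.

Put $u=2\lambda/(5L)$. Since $\lambda\le\beta$, we have $u\le2\beta/5$. Bernstein's inequality gives
$$\Pr(S>u),\ \Pr(S<-u)\le\exp\Big(-\frac{u^2}{2\beta+2u/3}\Big)\le\exp\Big(-\frac{6\lambda^2}{85L^2\beta}\Big)\le\tau.\tag{7}$$

In case (a), let $G=\{|S|\le u,\ B\ge\beta/2\}$. In case (b), let $G=V_X$. Chernoff's bound gives $\Pr(B<\beta/2)\le e^{-\beta/8}\le\tau$. Hence in both cases
$$\Pr(V_X\setminus G)\le3\tau<1/2 .$$

*Step 2: connected sets.* Let $J$ be a half-line containing $[-3,3]$. Then $\{S\in J\}\cap G$ is nonempty by Step 1. In case (b) this also holds for $J=[-3,3]$, because $\mathbb ES=0$, $V_X$ is connected, and $S$ moves in steps of at most $1$.

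Apply Lemma 10 to $H=(S,B)$. It gives a connected set $D(J)\supseteq\{S\in J\}\cap G$ on which
$$\operatorname{dist}(S,J)\le5\qquad\text{and}\qquad B\ge\lambda .$$
In case (a), the bound on $B$ follows from $\beta/2-5\ge\beta/4$. In that case we also have $|S|\le u+5\le\lambda/L$ on $D(J)$. Thus $A/B=r+S/B$ stays in the interval where $q$ is monotone.

*Step 3: lower bound.* In case (a), take $C=D([-3,\infty))$. On $C$ we have $S\ge-8$, so $Q\ge q(r)-8L/\lambda$. Since $\Pr(C)\ge1/2-3\tau$, inequality (3) gives $\psi(C)\le6\tau$.

In case (b), take $C=D([-3,3])$. On $C$ we have $|S|\le8$, so again $Q\ge q(r)-8L/\lambda$. Every component of $V_X\setminus C$ lies within $\{S>3\}$ or within $\{S<-3\}$, so $\psi(C)=0$.

In both cases,
$$N(Q)\ge q(r)-8L/\lambda-6\tau .$$

*Step 4: upper bound.* Let $C$ be any eligible set. Write $\min_CQ=q(r)+d$, where $d\le1$, and put $t=d\lambda/L$. If $t\le18$, then $C$ scores at most $q(r)+18L/\lambda$ in (2). Suppose that $t>18$.

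Let $D=D((-\infty,t-6])$, so that $S\le t-1$ on $D$. We show that $C$ and $D$ may be assumed disjoint.

- In case (a), $Q\le q(r)+L(t-1)/\lambda<q(r)+d$ on $D$.
- In case (b), the Lipschitz condition gives $|S|\ge t$ on $C$. As $C$ is connected, $S$ has constant sign there. By symmetry we may assume that $S\ge t$ on $C$.

By (4),
$$\psi(C)\ge2\Pr(S\le t-6)-1-6\tau.\tag{8}$$

If $d\le3/5$, we use Lemma 11, the inequality $t-9\ge t/2$, and (6) to obtain
$$2\Pr(S\le t-6)-1\ge\min\Big\{\frac{d\lambda}{5L\sqrt\beta},\frac35\Big\}\ge d .$$
If $d>3/5$, then $t-6>2t/3>u$, and (7) gives
$$2\Pr(S\le t-6)-1\ge1-2\tau\ge d-2\tau .$$

In both situations (8) yields $\psi(C)\ge d-8\tau$, so $C$ scores at most $q(r)+8\tau$. Hence
$$N(Q)\le q(r)+\max(18L/\lambda,\,8\tau),$$
which completes the proof. ∎

The convergence result of [7] also covers continuous functions of several cardinalities. The new models retain that limit, although we do not claim an improved rate in this generality.

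**Proposition 14.** Let $H(Y)$ be the vector of cardinalities of $k$ Boolean combinations of the arguments. Let $Q=q'(H/m)$, where $q':\mathbf I^k\to\mathbf I$ has modulus of continuity $\omega$. For both models and every $\delta>0$,
$$\big|\mathcal F(Q)(X)-q'(\mathbb EH/m)\big|\le\omega\Big(\delta+\frac{2k+1}m\Big)+4ke^{-2m\delta^2}.$$

**Proof.** Put $c=q'(\mathbb EH/m)$, $w=\omega(\delta+(2k+1)/m)$ and $\varepsilon=2ke^{-2m\delta^2}$. We may assume that $\varepsilon<1/2$. Hoeffding's inequality and Lemma 10 give a connected set $D$ with $\Pr(D)\ge1-\varepsilon$ on which $|Q-c|\le w$.

By (3), $N(Q)\ge c-w$. An eligible set that meets $D$ scores at most $c+w$. By (4), one that avoids $D$ scores at most $2\varepsilon$. The same argument applies to $1-Q$. ∎

## VII. Quality of the convergence and exact agreement

### A. Comparison with $\mathcal F^A$

**Example 15.** We take the example of slow convergence from [7]. All membership degrees are $0.5$, and $Q=Q_q^1$, where $q$ rises linearly from $0$ at $0.5$ to $1$ at $0.6$. By the central limit theorem, $\mathcal F^A(Q)(X)\sim10/\sqrt{8\pi m}$.

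The sets $\{Q\ge t\}$ and their complements are connected or empty, so the two new models coincide. We have $N(1-Q)=1$ and, for $m$ a multiple of $10$,
$$N(Q)=\max_{1\le j\le m/10}\Big(\frac{10j}m-1+2\Pr\big(|Y|\ge\tfrac m2+j\big)\Big).$$

| $m$ | $\mathcal F^A$, from [7] | $\mathcal F^M=\mathcal F^T$ | Zadeh's model |
|---|---|---|---|
| 50 | 0.260 | 0.101 | 0 |
| 100 | 0.195 | 0.028 | 0 |
| 500 | 0.089 | $<10^{-5}$ | 0 |

In each row the maximum is attained at $j=m/10$, so the value is $\Pr(|Y|\ge0.6m)$. By (D3), no DFS that agrees with $\mathcal F^A$ on the crisp quantifier *'at least 60%'* can give a smaller value.

### B. What convergence forces

No QFM can improve the order $1/m$ uniformly over Lipschitz support functions. The functions $\min(t,\frac1{2m})$ and $\min((t-\frac1{2m})^+,\frac1{2m})$ define the same unary quantifier, yet they differ by $\frac1{2m}$ at $t=\frac1{2m}$.

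This obstruction only concerns interpolation between multiples of $1/m$. The next theorem gives one that comes from the axioms.

Given a t-norm $*$, let $\mathcal Z_*$ be Zadeh's binary model with $*$ in place of the product in (1). We say that $\mathcal F$ *converges to* $\mathcal Z_*$ if, for every nondecreasing Lipschitz $q$, their difference on $Q_q^2$ tends to $0$ as $m\to\infty$, uniformly over arguments with $|\ker X_1|\ge m/2$. The models $\mathcal F^A$, $\mathcal F^M$ and $\mathcal F^T$ have this property when $*$ is the product.

**Theorem 16.** Let $\mathcal F$ be a DFS that converges to $\mathcal Z_*$.

1. The induced negation is $1-x$, and both $*$ and $\widetilde\wedge$ are the product.
2. For $q(t)=\min(t,1/2)$ and every even $m$, there is a fuzzy set on which $\mathcal F(Q_q^1)$ differs from Zadeh's model by at least $1/(8m)$.

In particular, no DFS converges to the version of Zadeh's model that uses the minimum. Likewise, no DFS that induces the minimum converges to any $\mathcal Z_*$.

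**Proof.** Taking $X_1=E$ and using (D2), we obtain uniform convergence for $Q_q^1$. By (D3) and approximation from above and below, this extends to all continuous nondecreasing $q$.

*Negation.* The dual of $Q^1_{\mathrm{id}}$ is $Q_q^1$ with $q(t)=\widetilde\neg(1-t)$. Apply Z-3 to a fuzzy set of constant membership $y$ and pass to the limit. This gives $\widetilde\neg(1-y)=\widetilde\neg\widetilde\neg y=y$.

*Conjunction.* Fix $x,y\in\mathbf I$ and an integer $k\ge1$. Let the pair $(\mu_{X_1},\mu_{X_2})$ equal $(1,0)$ on $kj$ elements and $(x,y)$ on $j$ further elements. With $q(t)=\min(1,(k+1)t/k)$, we have on $V_X$
$$Q^1_{\mathrm{id}}(Y_1\cap Y_2)\le Q^2_{\mathrm{id}}(Y_1,Y_2)\le Q^1_q(Y_1\cap Y_2).$$
Apply (D5) and (D2), and let $j\to\infty$. We obtain
$$\frac{x\,\widetilde\wedge\,y}{k+1}\le\frac{x*y}{k+x}\le\frac{x\,\widetilde\wedge\,y}{k}.$$
Multiplying by $k$ and letting $k\to\infty$ shows that $\widetilde\wedge=*$.

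Now take $k=1$. On $V_X$, the quantifier $Q^2_{\mathrm{id}}$ equals its dual. By (D5) and Z-3, its values at $(X_1,X_2)$ and $(X_1,\widetilde\neg X_2)$ add up to $1$. In the limit this becomes
$$x*y+x*(1-y)=x .$$
Equations of this type were studied by Alsina [12], and this one can be solved directly. It gives $x*\frac12=x/2$. Consider the set of $y$ such that $x*y=xy$ for all $x$. It contains $1$ and is closed under $y\mapsto1-y$. By associativity it is also closed under $y\mapsto y*\frac12=y/2$. It therefore contains all dyadic numbers in $\mathbf I$, and by monotonicity it is all of $\mathbf I$.

*Lower bound.* Let $X$ give membership $1$ to $m/2-1$ elements, membership $1/2$ to two elements $e_1,e_2$, and membership $0$ to the rest. Let $f:E\to E$ send $e_2$ to $e_1$ and fix all other elements.

By part 1 and (D1), $\widetilde\vee$ is the probabilistic sum. Thus $X'=\widehat{\mathcal F}(f)(X)$ differs from $X$ only in giving $3/4$ to $e_1$ and $0$ to $e_2$.

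On $V_X$ we have $Q_q^1\circ\widehat f=Q_q^1$. By (D5) and Z-6, $\mathcal F(Q_q^1)$ takes the same value at $X$ and at $X'$. Zadeh's model takes the values $\frac12$ and $\frac12-\frac1{4m}$. One of the two errors is therefore at least $1/(8m)$. ∎

### C. Exact agreement for monotone unary quantifiers

The support function in part 2 is linear between consecutive multiples of $1/m$, so interpolation plays no role in that error. It is caused by the requirement of binary convergence, as the following result shows.

**Theorem 17.** There is a DFS $\mathcal F^\Sigma$ on finite base sets such that
$$\mathcal F^\Sigma(Q_q^1)(X)=q\Big(\frac1m\sum_{e\in E}\mu_X(e)\Big)$$
for every $m$, every $X$, and every monotone $q$ that is linear on each interval $[(k-1)/m,k/m]$.

The proof is given in Appendix B. The model induces the bounded sum as its disjunction, so by Theorem 16 it does not converge to any $\mathcal Z_*$.

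## VIII. Efficient implementation of $\mathcal F^M$ and $\mathcal F^T$

### A. The median model

For $\mathcal F^M$, any set $C$ can be enlarged to $\{Q\ge\min_CQ\}$ without lowering its score. Hence
$$N(Q)=\max_{t\in Q(V_X)}\big(t-(1-2\Pr(Q\ge t))^+\big).$$
The algorithms of [7] compute the required distribution of cardinalities in $O(m^2)$ operations for $Q_q^1$ and in $O(m^3)$ for $Q_q^2$. Sorting the values of $Q$ and accumulating their probabilities does not change these orders.

### B. The topological model for unary quantifiers

Let $k_0=|\ker X|$ and $k_1=|\operatorname{supp}X|$. The cardinalities in a connected set with more than one point form an interval $[k,l]$ with $k_0\le k<l\le k_1$. Such a set can be enlarged to the connected set $\{k\le|Y|\le l\}$, whose score is
$$\min_{k\le j\le l}q(j/m)-\big(2\max\{\Pr(|Y|<k),\Pr(|Y|>l)\}-1\big)^+ .$$

The complement of a single vertex of a cube is connected or empty. The best singleton of cardinality $k$ therefore scores $q(k/m)-(1-2p_k)^+$, where $p_k$ is the probability of the set formed by $k$ elements of largest membership.

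The value $N(Q_q^1)$ is the largest of all these scores, so $\mathcal F^T(Q_q^1)$ can be evaluated in $O(m^2)$ operations.

## IX. Conclusions

The slow convergence of $\mathcal F^A$ to Zadeh's model is not imposed by the DFS axioms on finite base sets. With the same connectives, $\mathcal F^T$ attains the optimal order $1/m$ for all unary quantifiers with Lipschitz support functions. The continuous model $\mathcal F^M$ attains order $1/\beta$ for proportional quantifiers whose Lipschitz support function is monotone or is a trapezoid with a nondegenerate core. For unary and binary quantifiers, its computational cost has the same order as that of the algorithms in [7].

We have also shown that two goals exclude each other. A DFS can agree exactly with Zadeh's model on linearly interpolated monotone unary quantifiers, or it can converge to Zadeh's binary model, but it cannot do both.

Three questions remain open:

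- Can order $1/\beta$ be attained for binary quantifiers with a sharp peak when the restriction has a small kernel?
- Can the unary result for $\mathcal F^T$ be obtained by a DFS that is continuous in its arguments?
- Can order $1/m$ be attained for arbitrary Lipschitz functions of several proportions?

## Appendix A. Proofs of the auxiliary lemmas

**Proof of Lemma 10.** We use the Steinitz lemma in the form proved in [13]. For any norm on $\mathbb R^k$, vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $k$.

Let $Y,Y'\in V_X$ satisfy $H(Y),H(Y')\in K$. Put $v_e=h(Y'(e))-h(Y(e))$, and let $\bar v$ be the average of these vectors. The vectors $v_e-\bar v$ have norm at most $2$ and sum zero. Order $E$ so that their partial sums have norm at most $2k$.

Change $Y$ into $Y'$ one element at a time in this order, and within each element one bit at a time. This is a path in $V_X$. After $j$ elements have been completed, $H$ is within $2k$ of
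$$H(Y)+\frac jm\big(H(Y')-H(Y)\big)\in K .$$
A partly changed element adds at most $1$ to this distance. The union of these paths over all pairs $Y,Y'$ is the required set. ∎

**Proof of Lemma 11.** Let $\sigma^2=\operatorname{Var}S$. If $t\ge2\sigma$, Cantelli's inequality gives $\Pr(S>t)\le\sigma^2/(\sigma^2+t^2)\le1/5$, and the claim follows.

Suppose that $t<2\sigma$. By the Berry–Esseen inequality [14], the distribution function of $S/\sigma$ differs from the standard normal one, $\Phi$, by at most $0.56\,\sigma^{-3}$ times the sum of the third absolute moments. That sum is at most $\sigma^2$. By concavity, $\Phi(s)\ge\frac12+\frac s5$ on $[0,2]$. Therefore
$$2\Pr(S\le t)-1\ge\frac{2t}{5\sigma}-\frac6{5\sigma}\ge\frac{2(t-3)}{5\sqrt\beta}.\qquad∎$$

## Appendix B. Construction of the QFM $\mathcal F^\Sigma$

We identify crisp and fuzzy argument tuples with points of $\{0,1\}^I$ and $[0,1]^I$, where $I=\{1,\dots,n\}\times E$. We write $|x|=\sum_ix_i$ and $\langle t\rangle=\min(1,t^+)$.

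We use the following standard facts about integral generalized polymatroids [15]–[17].

- They are integer polyhedra, and they include all integer boxes.
- The class is closed under Cartesian products and integer translations. It is also closed under nonempty intersections with integer bounds on a coordinate or on the sum of all coordinates.
- It is closed under projection, under *aggregation* (replacing two coordinates by their sum), and under *splitting* (taking the inverse image of an aggregation). Every integer point of a projection or aggregation is the image of an integer point.
- *Exchange property.* Let $u,v$ be integer points of such a polyhedron, with $u_i>v_i$. Then the polyhedron contains a point obtained from $u$ by lowering coordinate $i$ by one and raising at most one other coordinate by one.

An up-set $W\subseteq\{0,1\}^I$ *secures* $x\in[0,1]^I$ if some integral generalized polymatroid $P\subseteq[0,1]^I$ has all its vertices in $W$ and contains a point $x'\le x$. This relation is monotone in both $W$ and $x$.

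We consider three kinds of *elementary maps*, each acting on crisp and fuzzy points:

- deletion, $(z,w)\mapsto w$;
- insertion, $w\mapsto(c,w)$;
- merging, $(y,z,w)\mapsto(\langle y+z-c\rangle,w)$.

Here $c\in\{0,1\}$. On crisp points, merging is disjunction for $c=0$ and conjunction for $c=1$.

**Lemma 18.** Let $p$ be elementary and let $W$ be an up-set. Then $p^{-1}(W)$ secures $x$ if and only if $W$ secures $p(x)$.

**Proof.** For deletion, project in the forward direction, and multiply by $\{0\}$ in the reverse direction. For insertion, multiply by $\{c\}$ in the forward direction. In the reverse direction, bound the new coordinate above by $c$ and project it away.

Let $p$ be a merging. Suppose that $W$ secures $p(y,z,w)$ through a point $(s',w')\in P$.

If $y+z\ge c$, let $P'$ be the set of points $(\bar y,\bar z,\bar w)$ of the unit cube with $(\bar y+\bar z-c,\bar w)\in P$. Its vertices lie in $p^{-1}(W)$. Since $s'+c\le y+z$, it contains a point below $(y,z,w)$.

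If $y+z<c$, then $s'=0$, and we take $P'=\{(0,0)\}\times\{\bar w:(0,\bar w)\in P\}$.

Conversely, suppose that $p^{-1}(W)$ secures $(y,z,w)$ through $(y',z',w')\in P'$. Let $P''$ be the image of $P'$ under $(\bar y,\bar z,\bar w)\mapsto(\bar y+\bar z-c,\bar w)$. Every integer point $(s,\bar w)$ of $P''$ satisfies $(\langle s\rangle,\bar w)\in W$. Put $s'=y'+z'-c$, and define $P$ as follows.

- If $0\le s'\le1$, intersect $P''$ with $0\le s\le1$.
- If $s'>1$, intersect $P''$ with $s\ge1$, project away $s$, and multiply by $\{1\}$.
- If $s'<0$, intersect $P''$ with $s\le0$, project away $s$, and multiply by $\{0\}$.

In each case the vertices of $P$ lie in $W$, and $P$ contains $p(y',z',w')\le p(y,z,w)$. ∎

We now grade this relation. Add a coordinate $\xi$, and for an up-set $W$ put
$$W^\circ=\{(Y,\xi):Y\in W\text{ or }\xi=1\},\qquad v(W,x)=\max\{t\in\mathbf I:W^\circ\text{ secures }(x,1-t)\}.$$
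The value $t=0$ is always allowed, and only finitely many polytopes can occur, so the maximum exists. The function $v$ is monotone in $W$ and $x$. By Lemma 18,
$$v(p^{-1}(W),x)=v(W,p(x)).\tag{9}$$

An *orientation* $\sigma$ replaces $x_i$ by $1-x_i$ on some set of coordinates. We call these coordinates negative and the others positive. For an arbitrary set $U\subseteq\{0,1\}^I$, define
$$\Lambda(U,x)=\max\{v(\sigma W,\sigma x):\ \sigma\text{ an orientation},\ W\subseteq U,\ \sigma W\text{ an up-set}\}.$$
This function is monotone in $U$, and it is invariant under renaming or complementing coordinates. It equals $0$ for the empty set and $1$ for the whole cube.

**Lemma 19.** If $p$ is a deletion, an insertion or a disjunctive merging, then $\Lambda(p^{-1}(U),x)=\Lambda(U,p(x))$.

**Proof.** Let $W\subseteq U$ be an oriented up-set. Then $p^{-1}(W)$ is an oriented up-set, where two merged coordinates inherit the sign of their image. In the oriented coordinates $p$ is still elementary; for instance, a disjunction of negative coordinates becomes a conjunction. Thus (9) gives $\Lambda(p^{-1}(U),x)\ge\Lambda(U,p(x))$.

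For the reverse inequality, let $W'\subseteq p^{-1}(U)$ be an oriented up-set. Suppose first that $p$ does not merge coordinates of opposite signs. Then $W=p(W')\subseteq U$ is an oriented up-set, provided that an inserted coordinate is oriented towards its constant value. Since $W'\subseteq p^{-1}(W)$, the claim follows from (9).

It remains to treat a merging in which $y$ is positive and $z$ is negative. Put $W=\{(y,w):(y,0,w)\in W'\}$. This is an oriented up-set contained in $U$, and $W'$ lies in its inverse image under the deletion of $z$. By (9), the value of $W'$ at $(y,z,w)$ is at most the value of $W$ at $(y,w)$. Since $y\le\langle y+z\rangle$, this is at most the value of $W$ at $p(y,z,w)$. ∎

**Lemma 20.** For $U=\{Y:|Y|\ge k\}$ with $1\le k\le|I|$,
$$\Lambda(U,x)=\langle|x|-k+1\rangle=1-\Lambda(U^c,x).$$

**Proof.** The polytope defined by $|y|+\xi\ge k$ in the unit cube shows that $\Lambda(U,x)\ge\langle|x|-k+1\rangle$.

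Conversely, let $W\subseteq U$ be an oriented up-set whose positive coordinates form the set $J$. Setting the negative coordinates to zero preserves membership in $W$. Hence every $Y\in W$ satisfies $\sum_{i\in J}Y_i\ge k$.

Suppose that a polytope $P$ shows that $v(\sigma W,\sigma x)\ge t>0$. Then $P$ has a vertex with $\xi=0$. By the exchange property, any vertex with $\xi=1$ can be turned into one with $\xi=0$ by raising at most one other coordinate. Therefore $\sum_{i\in J}y_i+\xi\ge k$ holds at all vertices, and so throughout $P$. This gives $|x|+1-t\ge k$, which proves the first equality.

For the second, complement all coordinates and apply the first equality with threshold $|I|-k+1$. We obtain $\Lambda(U^c,x)=\langle k-|x|\rangle=1-\langle|x|-k+1\rangle$. ∎

**Proof of Theorem 17.** Let $x$ be the vector of membership degrees of $X$, and define
$$\mathcal F^\Sigma(Q)(X)=\frac12\int_0^1\Big(1+\Lambda(\{Q>t\},x)-\Lambda(\{Q\le t\},x)\Big)\,dt .$$
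This lies in $\mathbf I$, is monotone in $Q$, and satisfies $\mathcal F^\Sigma(1-Q)=1-\mathcal F^\Sigma(Q)$. It inherits the invariances of $\Lambda$. We check the axioms.

- A crisp point is obtained by insertions from the cube with no coordinates. This gives Z-1.
- Deletions and Lemma 20 with $k=1$ give Z-2. They also show that the induced negation is $1-x$, and that the induced disjunction and extension principle use the bounded sum.
- Z-3 follows from self-duality and invariance under complementing coordinates.
- The maps in Z-4 and Z-6 are compositions of disjunctive mergings, insertions of $0$ and renamings. These axioms therefore follow from Lemma 19.
- Z-5 follows as in Theorem 9, with $\mu_Z=\mu_{X_n'}-\mu_{X_n}$.

For nondecreasing $q$, Lemma 20 gives
$$\mathcal F^\Sigma(Q_q^1)(X)=q(0)+\sum_{k=1}^m\Big(q\big(\tfrac km\big)-q\big(\tfrac{k-1}m\big)\Big)\big\langle|x|-k+1\big\rangle .$$
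This is the linear interpolation of the values $q(k/m)$ at the point $|x|/m$. Under the hypothesis of the theorem it equals $q(|x|/m)$. For nonincreasing $q$, apply the result to $1-q$. ∎
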